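# Optimal Rates for Mixture-Convex, Wasserstein-Smooth Minimization in Probability Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider functionals of probability measures on $\mathbb R^d$ that are convex under mixtures and have a minimizer supported in the unit cube. We impose the regularity used by Kent, Blanchet and Glynn for their Frank-Wolfe method: $\alpha$-Hölder smoothness in the 2-Wasserstein distance, and first variations with Lipschitz gradients. For fixed $d$ and $\alpha$, the minimax error after $k$ exact evaluations of the functional and its first variation is $k^{-\beta}$ up to logarithmic factors, where
$$\beta=\max\Big\{\frac12+\frac2d,\ \frac{1+3\alpha+4(1+\alpha)/d}{3+\alpha}\Big\}.$$
For $\alpha=1$ this is $k^{-1-2/d}$, so no method attains Nesterov's rate on this class when $d\ge3$. The lower bound covers randomized methods. The upper bound is deterministic and counts oracle calls only. If the support condition is replaced by a second moment bound, there is no uniform rate, even on the real line.

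## 1 Introduction.

Deconvolution, mixture estimation and kernel-based generative modeling all lead to problems of the form
$$\min\{J(\mu):\mu\in\mathcal P_2(\mathbb R^d)\}.\tag{1}$$
Kent, Blanchet and Glynn [KBG] attack (1) by repeatedly minimizing a linear model of $J$ over a small Wasserstein ball. They assume Hölder smoothness of order $\alpha$ in the Wasserstein distance, an oracle that returns smooth linear models, and a Łojasiewicz inequality. For geodesically convex $J$ their error after $k$ iterations is $\widetilde O(k^{-\alpha})$. This is slower than the Euclidean rate $k^{-(1+3\alpha)/2}$ [NN]. They conjecture that acceleration is unlikely, and point to the difficulty of averaging in Wasserstein space.

Probability space carries a second notion of convexity, along the mixtures $(1-t)\mu+t\nu$. Both objectives in the experiments of [KBG], an entropic transport cost and a squared maximum mean discrepancy, are convex in this sense. It also accommodates problems whose solutions are spread out. By contrast, a smooth functional that is geodesically convex, or satisfies a Łojasiewicz inequality, on all of $\mathcal P_2(\mathbb R^d)$ can be minimized over point masses (Remark 2).

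Averaging in the mixture sense costs nothing, which raises two questions. First, does Wasserstein smoothness permit acceleration for mixture-convex functionals? Second, exactly how fast can such functionals be minimized?

### 1.1 Previous work.

Acceleration under geodesic convexity has recently been established. Ushiyama et al. [UFF+] obtain the rate $O(k^{-2})$; see also Tang, Li and Gangbo [TLG]. Nylöf et al. [NNP+] give an accelerated method together with lower bounds that embed high-dimensional Euclidean problems. These results answer the smooth, geodesic form of the question in [KBG] in favor of acceleration. They do not apply under mixture convexity.

The closest upper bound under mixture convexity is due to Chizat [C]. For smooth convex functions of a Hilbert-valued moment $\int\Phi\,d\mu$ with regular $\Phi$, accelerated Bregman methods attain $O(k^{-2}\log k)$. That analysis uses smoothness in total variation, which Wasserstein smoothness does not supply: moving a mass $t$ over a unit distance costs $t^2$ in squared total variation but $t$ in squared Wasserstein distance. The closest lower bound is due to Aguirre and Ostrovskii [AO], who rule out acceleration for entropy-smooth functions on a high-dimensional simplex. Their class has no underlying spatial geometry. We know of no earlier determination of the rate under the smoothness assumption of [KBG].

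Our lower bound uses local smoothing of a maximum, as in Guzmán and Nemirovski [GN], and a guessing argument in the spirit of Braun, Guzmán and Pokutta [BGP]. Our algorithm is a level method [LNN] with a center-of-gravity potential. Coupling Hölder descent with slowly moving centers of nested convex sets is an idea of Martínez-Rubio et al. [MBGM]. We also borrow Maurey's use of the Prékopa–Leindler inequality [M] and the classical Rademacher–Menshov chaining argument.

## 2 Main result.

For $d\ge1$ and $0<\alpha\le1$, set
$$\beta_1=\frac12+\frac2d,\qquad \beta_2=\frac{1+3\alpha+4(1+\alpha)/d}{3+\alpha},\qquad \beta=\max(\beta_1,\beta_2).\tag{2}$$

**Theorem 1 (Informal; see Theorems 2 and 4).** *Consider mixture-convex functionals that are $\alpha$-Hölder smooth in the Wasserstein distance, have first variations with Lipschitz gradients, and have a minimizer supported in $[0,1]^d$. The best worst-case error after $k$ exact evaluations of the value and first variation is $k^{-\beta}$, up to powers of $\log k$ and constants depending on $d$ and $\alpha$.*

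For this class, formula (2) has three consequences.

- At $\alpha=1$ the rate is $k^{-1-2/d}$. No exponent larger than $1$ is valid in all dimensions, even if the constant may depend arbitrarily on $d$. The $1/k$ barrier anticipated in [KBG] is therefore present under mixture convexity.
- For $\alpha<1$ we have $\beta>(1+3\alpha)/(3+\alpha)>\alpha$, so the exponent $\alpha$ is exceeded by a margin independent of $d$. In high dimension, $\beta$ still falls short of the Euclidean exponent $(1+3\alpha)/2$.
- For $\alpha\le(d+4)/(5d+4)$ we have $\beta=\beta_1$, and the rate does not depend on $\alpha$.

Theorem 3 shows that the support condition cannot be relaxed to a bound on the Wasserstein distance to a minimizer. Throughout, mixture convexity replaces the Łojasiewicz assumption of [KBG]; we make no claim about optimality under that assumption. All proofs are in the appendices.

## 3 Preliminaries.

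### 3.1 Notation and terminology

Let $\mathcal W$ be the 2-Wasserstein distance, $Q=[0,1]^d$, and $\langle f,\mu\rangle=\int f\,d\mu$. A function is *$L$-smooth* if its gradient is $L$-Lipschitz. Norms without a subscript are Euclidean. The symbols $\lesssim$ and $O(\cdot)$ hide constants depending only on $d$ and $\alpha$. For a differentiable convex function $\Gamma$, write
$$D_\Gamma(x,x')=\Gamma(x')-\Gamma(x)-\nabla\Gamma(x)^T(x'-x).$$

### 3.2 Convexity, smoothness and the oracle

An *instance* is a functional $J:\mathcal P_2(\mathbb R^d)\to\mathbb R$ together with a first variation $\phi_\mu:\mathbb R^d\to\mathbb R$ at each $\mu$. Its linear model at $\mu$ is
$$J_\mu(\nu)=J(\mu)+\langle\phi_\mu,\nu-\mu\rangle .$$

**Assumption 1 (Mixture convexity).** $J_\mu(\nu)\le J(\nu)$ for all $\mu,\nu$.

**Assumption 2 (Smoothness).** Each $\phi_\mu$ is 1-smooth, and $J(\nu)\le J_\mu(\nu)+\mathcal W(\mu,\nu)^{1+\alpha}$ whenever $\mathcal W(\mu,\nu)\le\sqrt d$.

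**Assumption 3 (Support).** $J$ attains its minimum $J_*$ at a measure $\mu_*$ supported in $Q$.

**Definition 1.** A *$k$-query method* adaptively chooses at most $k$ measures $\mu\in\mathcal P_2(\mathbb R^d)$. For each it receives $J(\mu)$ and the entire function $\phi_\mu$. It then outputs $\hat\mu\in\mathcal P_2(\mathbb R^d)$. It may use randomness and unlimited computation.

**Remark 1.** For an optimal plan $\pi$ between $\mu$ and $\nu$, the quantities $\langle\phi_\mu,\nu-\mu\rangle$ and $\int\nabla\phi_\mu(x)^T(y-x)\,d\pi$ differ by at most $\mathcal W^2(\mu,\nu)/2$. Assumptions 1 and 2 thus give the Wasserstein derivative $\nabla\phi_\mu$, the local Hölder inequality of [KBG], and an exact 1-smooth derivative oracle in their sense. Other smoothness constants are handled by rescaling $J$. Definition 1 includes their algorithm, as well as variants with momentum, exact barycenters or trust regions of any radius.

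**Remark 2.** Suppose that Assumptions 1 and 2 hold and $J$ is bounded below. The function $x\mapsto J(\delta_x)$ has gradient $\nabla\phi_{\delta_x}(x)$, which takes arbitrarily small values. A Łojasiewicz inequality on all of $\mathcal P_2(\mathbb R^d)$ therefore forces $\inf J=\inf_xJ(\delta_x)$. So does geodesic convexity, since it gives $J(\nu)\ge J(\delta_x)$ when $x$ is the mean of $\nu$.

## 4 The lower bounds.

**Theorem 2.** *Fix $d\ge1$ and $0<\alpha\le1$. For every $k\ge2$ and every $k$-query method, some instance satisfying Assumptions 1, 2 and 3 has*
$$\mathbb E\,J(\hat\mu)-J_*\gtrsim \frac{k^{-\beta}}{\log k}.$$

**Remark 3.** The instance hides about $k$ moments $\langle v_j,\mu_*\rangle$. Transport changes these moments at first order only through mass lying where $\nabla v_j\ne0$. If little mass lies there, a sharply curved function of the moments is still Wasserstein smooth. If much mass lies there, a known penalty takes over and the oracle reveals nothing.

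Rates under geodesic convexity depend on the minimizer only through its distance from the starting point. Under mixture convexity, that information is not enough.

**Theorem 3.** *Let $d=1$ and $0<\alpha\le1$. There is an absolute constant $c>0$ such that, for every $k$ and every $k$-query method, some instance satisfies Assumptions 1 and 2, has a minimizer with $\mathcal W(\delta_0,\mu_*)\le1$, and has $\mathbb E\,J(\hat\mu)-J_*\ge c$.*

## 5 A matching algorithm.

### 5.1 Grids and centers

Fix an integer $K\ge20d$ and put $h=1/\lceil K^{1/d}\rceil$. Define a coarse grid $X_0=Q\cap h\mathbb Z^d$ and a fine grid $X=Q\cap hK^{-3}\mathbb Z^d$. Then $|X_0|\lesssim K$ and $\log|X|\lesssim\log K$. Let $\Sigma_0$ and $\Sigma$ be the simplices of probability measures on these grids.

For $x\in X$, obtain a random point $V_x\in X_0$ by rounding each coordinate to an adjacent multiple of $h$, without bias. Thus $\mathbb EV_x=x$ and $\|V_x-x\|\le\sqrt d\,h$, with $V_x=x$ for $x\in X_0$. Define
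$$\Pi z=\sum_xz(x)\,\mathrm{Law}(V_x),\qquad \kappa_x=\mathrm{Law}\big(x+U(V_x-x)\big),$$
where $U$ is independent and uniform on $[0,1]$. The linear map $\Pi$ sends $\Sigma$ onto $\Sigma_0$.

We measure subsets of $\Sigma$ by volume at the coarse scale and by entropy at the fine scale. Let $\mathrm{Ent}(z)=\sum_xz(x)\log(|X|z(x))$, which lies in $[0,\log|X|]$. For a closed convex set $A\subseteq\Sigma$ and $u\in\Pi A$, put
$$z_A(u)=\operatorname{argmin}\{\mathrm{Ent}(z):z\in A,\ \Pi z=u\},\qquad \Psi_A(u)=K\,\mathrm{Ent}(z_A(u)).$$
Set $\Psi_A=\infty$ outside $\Pi A$. This function is convex and lower semicontinuous, and $z_A$ is Borel because its graph is. With $du$ the uniform probability measure on $\Sigma_0$, define the *size* of $A$ and, if the size is positive, its *center*:
$$Z_A=\int e^{-\Psi_A}du\le1,\qquad \bar z_A=\frac1{Z_A}\int z_A\,e^{-\Psi_A}du\in A.$$

**Proposition 1.** *Let all sets below be closed convex subsets of $\Sigma$ of positive size.*

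*(i) If $B\subseteq A$ and $Z_B\ge\frac34Z_A$, there is $z\in B$ with $\Pi z=\Pi\bar z_A$ and $\|\sqrt z-\sqrt{\bar z_A}\|^2\le5/K$.*

*(ii) If $A_0\supseteq\dots\supseteq A_M$ and $M<2^q$ for an integer $q$, then*
$$\sum_x\max_{0\le j\le M}\bar z_{A_j}(x)\le(q+1)\Big(1+\frac{2q}K\log\frac{Z_{A_0}}{Z_{A_M}}\Big).$$

### 5.2 The level method

Put $Z_{\min}=K^{-3|X_0|}|X|^{-K}$, so that $\log(1/Z_{\min})\lesssim K\log K$.

**Algorithm 1.** *Input:* a level $\ell\in\mathbb R$ and a parameter $R\ge0$.

Start with $A=\Sigma$, $t=1$, $\mu_0=\delta_0$ and $\omega=0\in\mathbb R^X$. While $t\le K$, repeat:

1. Query $\nu=\big((t-1)\mu_{t-1}+\bar z_A\big)/t$ and set $B=\{z\in A:J_\nu(z)\le\ell\}$.
2. If $Z_B<Z_{\min}$, stop and report failure.
3. *(Cut.)* If $Z_B<\frac34Z_A$, replace $A$ by $B$ and return to step 1.
4. *(Average.)* Otherwise take $z_t\in B$ from Proposition 1(i). Let $F_t=\{x:\omega(x)<Rz_t(x)\}$ and
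$$\tilde z_t=\sum_{x\notin F_t}z_t(x)\delta_x+\sum_{x\in F_t}z_t(x)\kappa_x,\qquad \mu_t=\frac{(t-1)\mu_{t-1}+\tilde z_t}{t}.$$
Add $z_t\mathbf 1_{F_t}$ to $\omega$ and increase $t$ by one.

Return $\mu_K$.

**Theorem 4.** *Fix $d\ge1$ and $0<\alpha\le1$. For every $k\ge2$ there is a deterministic $k$-query method, based on Algorithm 1 and bisection on $\ell$, such that under Assumptions 1, 2 and 3*
$$J(\hat\mu)-J_*\lesssim k^{-\beta}(\log k)^{2\beta+3}.$$

**Remark 4.** Wasserstein smoothness helps with a change of weights only if some mass lies between the points being reweighted. Step 4 supplies this mass by spreading the atoms in $F_t$. Spreading can raise the objective, and Proposition 1(ii) bounds the total amount needed. Theorem 4 concerns oracle calls; we do not analyze the cost of computing sizes and centers.

## Appendix A. Proof of Theorem 2

**Parameters.** Let $m$ be the least power of two with $n:=m^d\ge80k$. Set
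$$h=\frac1m,\qquad \epsilon=n^{-\beta},\qquad s=\frac\epsilon n,\qquad \gamma=\frac{\epsilon\sqrt n}{h^2},\qquad q=\log(n+1).$$
The two branches of (2) give
$$\gamma=\epsilon n^{\beta_1}\le1,\qquad s^{-\alpha}(\gamma\sqrt\epsilon)^{1+\alpha}=(\epsilon n^{\beta_2})^{(3+\alpha)/2}\le1.\tag{3}$$
Note that $q>2$, and that $\|\cdot\|_\infty\le\|\cdot\|_q\le e\|\cdot\|_\infty$ on $\mathbb R^n$ and $\mathbb R^{n+1}$.

**Moments.** Fix $\chi\in C_c^\infty((0,1)^d)$ with critical points $a_\pm$ at which $\chi(a_\pm)=\pm1$. Divide $Q$ into $n$ cubes $c_i+hQ$ and put $\chi_i(x)=h^2\chi((x-c_i)/h)$. Let $H\in\{\pm1\}^{n\times n}$ be a Hadamard matrix, so that $HH^T=nI$. Define
$$v_j=\gamma\sum_iH_{ji}\chi_i,\qquad \sigma=\sum_i\|\nabla\chi_i\|^2,$$
$$y(\mu)=(\langle v_j,\mu\rangle)_{j\le n},\qquad r(\mu)=\epsilon+\langle\sigma,\mu\rangle.$$
The $\chi_i$ have disjoint supports. Hence $\|\nabla v_j\|=\gamma\sqrt\sigma$ and $\|\nabla\sigma\|\lesssim\sqrt\sigma$, while $v_j$ is $O(\gamma)$-smooth and $\sigma$ is $O(1)$-smooth. Write $W=\mathcal W(\mu,\nu)$ and $r=r(\mu)$. Taylor expansion along an optimal plan and Cauchy–Schwarz give
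$$\|y(\nu)-y(\mu)\|_\infty\lesssim\gamma(\sqrt r\,W+W^2),\qquad |r(\nu)-r|\lesssim\sqrt r\,W+W^2.\tag{4}$$

**Three convex functions.** With $q'=q/(q-1)$, let
$$G(x)=\max_{\|p\|_1\le1}\Big\{p^Tx-\frac s2\|p\|_{q'}^2\Big\},\qquad x\in\mathbb R^n.$$
Then $(\|x\|_\infty-s/2)_+\le G(x)\le\|x\|_\infty$. The function $\frac12\|\cdot\|_{q'}^2$ is $(q'-1)$-strongly convex in $\|\cdot\|_{q'}$ [BCL]. By conjugacy, $G$ is differentiable with $D_G(x,x')\le\frac{q-1}{2s}\|x'-x\|_q^2$. Since $G$ is also 1-Lipschitz in $\|\cdot\|_\infty$,
$$D_G(x,x')\lesssim q\min\{\|x'-x\|_\infty,\ \|x'-x\|_\infty^2/s\}\le q\,s^{-\alpha}\|x'-x\|_\infty^{1+\alpha}.\tag{5}$$

The maximizer $p=\nabla G(x)$ is supported on
$$I(x)=\{j:|x_j|\ge\|x\|_\infty-s\}.$$
Indeed, suppose $p_j\neq0$ for some $j\notin I(x)$. Transfer the weight $|p_j|$ to a coordinate $i$ with $|x_i|=\|x\|_\infty$, with the sign of $x_i$. The linear term rises by more than $s|p_j|$ and the penalty by at most $s|p_j|$, a contradiction. Thus $G(x)$ and $\nabla G(x)$ are determined by $I(x)$ and the coordinates of $x$ in $I(x)$.

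Next let $N(y,r)=2\|(y,r)\|_q-7\epsilon$ for $r>0$. This function is convex and $2e$-Lipschitz in $\|\cdot\|_\infty$. Differentiating twice and applying Hölder's inequality gives
$$\xi^T\nabla^2N(y,r)\,\xi\le2(q-1)\frac{\|\xi\|_q^2}{\|(y,r)\|_q}\lesssim\frac{q\|\xi\|_\infty^2}r.\tag{6}$$

Finally define a smoothed maximum
$$M_\epsilon(a,a')=\begin{cases}\max(a,a')&\text{if }|a-a'|\ge\epsilon,\\[2pt] \dfrac{a+a'}2+\dfrac{(a-a')^2}{4\epsilon}+\dfrac\epsilon4&\text{otherwise.}\end{cases}$$
It is convex and $C^1$, it dominates the maximum, and its gradient is a probability vector. For differentiable convex $f,g$ with increments $\Delta f,\Delta g$ between two points, the chain rule gives
$$0\le D_{M_\epsilon(f,g)}\le D_f+D_g+\frac{(\Delta f-\Delta g)^2}{4\epsilon}.\tag{7}$$

**The instances.** For $b\in\{1,\dots,n\}^n$, put
$$\Gamma(y,r)=M_\epsilon\big(G(y-sb),N(y,r)\big),\qquad J^b(\mu)=\Gamma(y(\mu),r(\mu)).$$
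The first variation is $\phi_\mu=\sum_j(\partial_{y_j}\Gamma)v_j+(\partial_r\Gamma)\sigma$. It is $O(1)$-smooth because $\|\nabla\Gamma\|_1\le2e$. The difference $J^b(\nu)-J^b_\mu(\nu)$ equals $D_\Gamma$ between the two moment vectors, so Assumption 1 holds.

We have $N\ge\|y\|_\infty+r-7\epsilon$ and $G(y-sb)\le\|y\|_\infty+\epsilon$. Therefore $\Gamma=N$ whenever $r\ge9\epsilon$.

**Smoothness.** Let $\Delta=(y(\nu)-y(\mu),\,r(\nu)-r)$. By (4), there is a constant $c_0>0$ such that $W<c_0\sqrt r$ implies $r(\nu)\ge r/2$. There are three cases.

- If $W\ge c_0\sqrt r$, then (4) gives $D_\Gamma\le4e\|\Delta\|_\infty\lesssim W^2$.
- If $W<c_0\sqrt r$ and $r>18\epsilon$, then $\Gamma=N$ near both points. Also $\|\Delta\|_\infty\lesssim\sqrt r\,W$, so (6) gives $D_\Gamma=D_N\lesssim qW^2$.
- If $W<c_0\sqrt r$ and $r\le18\epsilon$, then again $D_N\lesssim qW^2$. The last term of (7) is $O(\|\Delta\|_\infty^2/\epsilon)=O(W^2)$. By (4), (5) and (3),
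$$D_G\lesssim q\,s^{-\alpha}(\gamma\sqrt\epsilon\,W)^{1+\alpha}\le qW^{1+\alpha}.$$

Hence $J^b/(Cq)$ satisfies Assumption 2 for a constant $C=C(d,\alpha)$.

**The minimizer.** Put $w=H^T(sb)/(n\gamma h^2)$. Then
$$\|w\|_1\le\sqrt n\,\|w\|=\frac{\|sb\|}{\gamma h^2}\le1.$$
Let $\mu_*$ place mass $|w_i|$ at $c_i+ha_{\operatorname{sign}w_i}$ and the remaining mass at $0$. Then $y(\mu_*)=sb$ and $r(\mu_*)=\epsilon$. At this point $G=0$ and $N\le(2e-7)\epsilon<-\epsilon$, so $J^b(\mu_*)=0$. Since $J^b\ge G\ge0$, Assumption 3 holds with $J_*=0$. Moreover,
$$J^b(\mu)\ge s\big(\|y(\mu)/s-b\|_\infty-\tfrac12\big).\tag{8}$$

**Information.** Draw $b$ uniformly and fix the method's random seed. We simulate the oracle using *tests* of the form "is $b_j=c$?". No test is repeated, and a coordinate is never tested after a positive answer. Given the test history, each coordinate without a positive answer is uniform on its untested values.

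For a query $\mu$, put $\xi=y(\mu)/s$. Scan the pairs $(j,c)\in\{1,\dots,n\}^2$ in decreasing order of the score $|\xi_j-c|$, testing as needed, until reaching a pair with $b_j=c$. Its score is $S=\|\xi-b\|_\infty$. Each test is positive with conditional probability at least $1/n$, so this takes at most $n$ tests in expectation.

Continue through all pairs with score in $[S-1,S]$, of which there are at most $4n$. This identifies $I(y(\mu)-sb)$ and the corresponding coordinates of $b$, and hence the oracle's answer. The total number $T$ of tests for $k$ queries therefore satisfies $\mathbb ET\le5nk$.

Call a coordinate *open* if it has had fewer than $n/2$ tests, all negative. A test of an open coordinate is positive with conditional probability at most $2/n$. Also, at most $2T/n$ coordinates receive $n/2$ or more tests. The expected number of coordinates that are not open at the end is thus at most $4\,\mathbb ET/n\le20k\le n/4$. With probability at least $3/4$, some coordinate $j$ remains open.

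Condition on such a history. It determines $\hat\mu$, while $b_j$ is uniform on more than $n/2$ values. The probability that $b_j$ is within $n/16$ of $y_j(\hat\mu)/s$ is at most $(n/8+1)/(n/2)\le1/3$. By (8), with overall probability at least $1/2$,
$$J^b(\hat\mu)\ge s\Big(\frac n{16}-\frac12\Big)\ge\frac\epsilon{20}.$$
Averaging over the seed, some $b$ has $\mathbb EJ^b(\hat\mu)\ge\epsilon/40$. Dividing by $Cq$ and using $n\lesssim k$ completes the proof. ∎

## Appendix B. Proof of Theorem 3

It suffices to treat $\alpha=1$, since Assumption 2 concerns only $\mathcal W\le1$ when $d=1$.

**The instances.** Put $\eta=1/(5(k+1))$ and $P=50(k+1)^2$. Number the words in $\{1,\dots,P\}^{k+1}$ by $i=1,2,\dots$. Fix $\chi\in C_c^\infty((1,2))$ with $\chi(3/2)=3$, and let $g_i(x)=2^i\chi(2^{-i}x)$. These functions have disjoint supports and are $O(1)$-Lipschitz, and each $g_i^2$ is $O(1)$-smooth.

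For a hidden word $b$ and $0\le j\le k+1$, let $u_j$ be the sum of the $g_i$ over words whose longest common prefix with $b$ has length $j$. Put $a_j(\mu)=\langle u_j^2,\mu\rangle$ and $S=\sum_ja_j$. The functional $S$ does not depend on $b$.

Let $\zeta(0)=0$ and $\zeta'(t)=\min\{1,(t-1)_+\}$. Define $J(\mu)=\Gamma(a(\mu))$, where
$$\Gamma_0(a)=-S+\eta\sum_{j=0}^k\zeta(a_j/\eta),\qquad \Gamma=M_1(\Gamma_0,S-4).\tag{9}$$
The function $\Gamma$ is convex, with partial derivatives in $[-1,1]$. So Assumption 1 holds, and $\phi_\mu=\sum_j(\partial_j\Gamma)u_j^2$ is $O(1)$-smooth. Since $t-\frac32\le\zeta(t)\le t$ for $t\ge0$,
$$-a_{k+1}-\tfrac3{10}\le\Gamma_0\le0.\tag{10}$$
In particular, when $S\ge5$ the value and gradient of $\Gamma$ are those of $S-4$.

**Smoothness.** Let $W=\mathcal W(\mu,\nu)\le1$, $a=a(\mu)$ and $a'=a(\nu)$. The map $x\mapsto(u_j(x))_j$ is $O(1)$-Lipschitz, so $\|\sqrt{a'}-\sqrt a\|\lesssim W$.

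We claim that $D_\zeta(t,t')\le9\tau^2$, where $\tau=|\sqrt{t'}-\sqrt t|$. The left side vanishes if $t,t'\ge2$. Otherwise
$$|t'-t|\le2\sqrt2\,\tau+\tau^2,\qquad |\zeta'(t')-\zeta'(t)|\le\min\{1,2\sqrt2\,\tau\},$$
and $D_\zeta$ is at most the product of these quantities. This proves the claim, and so $D_{\Gamma_0}\lesssim W^2$.

If $S\ge5$ at both measures, then $D_\Gamma=0$. Otherwise Cauchy–Schwarz gives $\|a'-a\|_1\lesssim W$, and (7) gives $D_\Gamma\lesssim W^2$. Assumption 2 therefore holds after dividing $J$ by an absolute constant.

**The minimizer.** Taking $a_{k+1}=1$ and all other $a_j=0$ gives $\Gamma=-1$. Since $\Gamma\ge S-4$, the minimum over $a\ge0$ is attained, is at most $-1$, and has $S\le3$.

At $x_i=\frac32\cdot2^i$ we have $g_i(x_i)=2x_i\ge6$. For each $j$, choose a word $i$ contributing to $u_j$ and place mass $a_j/(2x_i)^2$ at $x_i$. Put the remaining mass at $0$. This probability measure realizes the minimizing vector and has second moment $S/4\le1$.

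**Information.** Fix the seed and draw $b$ uniformly. Consider a modified run in which query $t$ is answered after deleting the terms $j\ge t$ from the sum over $\zeta$ in (9). Let $\nu_1,\dots,\nu_k$ be its queries and $\nu_{k+1}$ its output. The $t$-th modified functional depends only on $b_1,\dots,b_t$, so $\nu_t$ depends only on $b_1,\dots,b_{t-1}$.

Given these letters, $\sum_{j\ge t}a_j(\nu_t)$ has expectation at most $S(\nu_t)/P$. By Markov's inequality, with probability at least $1-5(k+1)/(P\eta)=1/2$, every $t\le k+1$ satisfies
$$S(\nu_t)\ge5\qquad\text{or}\qquad\sum_{j\ge t}a_j(\nu_t)\le\eta.$$
On this event every modified answer is the true answer, because $\zeta$ and $\zeta'$ vanish on $[0,1]$. Hence $\hat\mu=\nu_{k+1}$. By (9) and (10), $J(\hat\mu)\ge-1/2\ge J_*+1/2$. Averaging over the seed and choosing the worst $b$ proves the theorem. ∎

## Appendix C. Proof of Proposition 1

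We use two classical facts.

- *Prékopa–Leindler* (see [G]). If nonnegative measurable functions satisfy $F(\frac{u+v}2)^2\ge f(u)g(v)$ for all $u,v$, then $(\int F)^2\ge\int f\int g$.
- *Grünbaum's inequality* [LV, Lemma 5.12]. A log-concave probability density gives mass at least $1/e$ to every closed halfspace containing its mean.

**Lemma 1.** *Let $B\subseteq A$, let $\rho\le\Lambda e^{-\Psi_B}/Z_A$ be a probability density on $\Sigma_0$, and let $z=\int z_B\,\rho\,du$. Then $\|\sqrt z-\sqrt{\bar z_A}\|^2\le(2/K)\log\Lambda$.*

*Proof.* Let $p,p'\in\Sigma$ have midpoint $\bar p$. Using $\mathrm{KL}(p\|\bar p)\ge\|\sqrt p-\sqrt{\bar p}\|^2$ and the triangle inequality,
$$\tfrac12\mathrm{Ent}(p)+\tfrac12\mathrm{Ent}(p')-\mathrm{Ent}(\bar p)=\tfrac12\mathrm{KL}(p\|\bar p)+\tfrac12\mathrm{KL}(p'\|\bar p)\ge\tfrac14\|\sqrt p-\sqrt{p'}\|^2.$$
By the arithmetic–geometric mean inequality,
$$\|\sqrt p-\sqrt{p'}\|^2=\sup_{c\in(0,\infty)^X}\big\{\langle1-c,p\rangle+\langle1-1/c,p'\rangle\big\}.\tag{11}$$
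Fix $c$. For $u\in\Pi A$ and $v\in\Pi B$, the midpoint of $z_A(u)$ and $z_B(v)$ lies in $A$ and projects to $(u+v)/2$. Therefore
$$2\Psi_A\Big(\frac{u+v}2\Big)\le\Psi_A(u)-\frac K2\langle1-c,z_A(u)\rangle+\Psi_B(v)-\frac K2\langle1-1/c,z_B(v)\rangle.$$
Apply Prékopa–Leindler, then $e^{-\Psi_B}\ge Z_A\rho/\Lambda$, then Jensen's inequality:
$$\begin{aligned}Z_A^2&\ge\int e^{-\Psi_A+\frac K2\langle1-c,z_A\rangle}du\int e^{-\Psi_B+\frac K2\langle1-1/c,z_B\rangle}dv\\&\ge\frac{Z_A^2}\Lambda\exp\Big(\frac K2\big(\langle1-c,\bar z_A\rangle+\langle1-1/c,z\rangle\big)\Big).\end{aligned}$$
Take the supremum over $c$ and use (11). ∎

*Proof of (i).* The density $e^{-\Psi_A}/Z_A$ is log-concave with mean $\bar u=\Pi\bar z_A$. It dominates $g=e^{-\Psi_B}/Z_A$, and the difference has mass at most $1/4$. So every closed halfspace containing $\bar u$ has $g$-mass at least $1/e-1/4>1/9$.

Consider the set of means of probability densities $\rho\le9g$. It is convex, and it is compact because these densities form a weakly compact subset of $L^2(du)$. It meets every closed halfspace containing $\bar u$: restrict $g$ to the halfspace and normalize. By strict separation, it contains $\bar u$.

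Choose such a $\rho$ with mean $\bar u$. Then $z=\int z_B\,\rho\,du$ lies in $B$ and satisfies $\Pi z=\bar u$. Lemma 1 with $\Lambda=9$ gives the distance bound, since $2\log9<5$. ∎

*Proof of (ii).* Write $f_j=\sqrt{\bar z_{A_j}}$. Lemma 1, applied with $\rho=e^{-\Psi_{A_j}}/Z_{A_j}$, gives
$$\|f_j-f_i\|^2\le\frac2K\log\frac{Z_{A_i}}{Z_{A_j}}\qquad(i\le j).\tag{12}$$
Let $\mathcal D$ be the family of dyadic intervals $(a2^l,(a+1)2^l]\subseteq(0,M]$ with $0\le l<q$. Each interval $(0,j]$ with $j\le M$ is a disjoint union of at most $q$ members of $\mathcal D$. By Cauchy–Schwarz,
$$\max_jf_j(x)^2\le(q+1)\Big(f_0(x)^2+\sum_{(i,i']\in\mathcal D}(f_{i'}(x)-f_i(x))^2\Big).$$
Sum over $x$. For each of the $q$ interval lengths, the bounds (12) telescope to at most $(2/K)\log(Z_{A_0}/Z_{A_M})$. ∎

## Appendix D. Proof of Theorem 4

**Lemma 2.** *Let Assumptions 1 and 2 hold, and let $0\le\lambda\le1$ and $\eta\ge0$. Suppose that*
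$$\langle f,\mu-\nu\rangle\le\lambda\|\nabla f\|_{L^2(\nu)}+\eta$$
*for every 2-smooth $f$. Then $J(\mu)\le J_\nu(\mu)+2\lambda^{1+\alpha}+\eta$.*

*Proof.* Take $f=\phi_\mu-\phi_\nu$. Let $\nu'$ be the image of $\nu$ under $x\mapsto x+\lambda\nabla f(x)/\|\nabla f\|_{L^2(\nu)}$, with $\nu'=\nu$ if the denominator vanishes. Then $\mathcal W(\nu,\nu')\le\lambda$ and $\langle f,\nu'-\nu\rangle\ge\lambda\|\nabla f\|_{L^2(\nu)}-\lambda^2$. Hence $\langle f,\mu-\nu'\rangle\le\lambda^2+\eta$. Since $J_\mu(\nu')\le J(\nu')\le J_\nu(\nu')+\lambda^{1+\alpha}$,
$$J(\mu)-J_\nu(\mu)=J_\mu(\nu')-J_\nu(\nu')+\langle f,\mu-\nu'\rangle\le\lambda^{1+\alpha}+\lambda^2+\eta.\qquad∎$$

**Lemma 3.** *Let Assumptions 1, 2 and 3 hold. Every $\nu$ supported in $Q$ satisfies $J(\nu)-J_*\le2\sqrt d\,\mathcal W(\nu,\mu_*)\le2d$. If $\ell\ge J_*+4dK^{-3}$, Algorithm 1 does not fail.*

*Proof.* We have $\nabla\phi_{\mu_*}=0$ almost everywhere with respect to $\mu_*$, since otherwise a small displacement along $-\nabla\phi_{\mu_*}$ would decrease $J$. With $W=\mathcal W(\nu,\mu_*)\le\sqrt d$, Remark 1 gives $J(\nu)-J_*\le W^2/2+W^{1+\alpha}\le2\sqrt d\,W$.

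Rounding $\mu_*$ to $X$ gives $z_*\in\Sigma$ with $J(z_*)\le J_*+2dK^{-3}$. By convexity, $J\le J_*+4dK^{-3}\le\ell$ on the simplex $(1-K^{-3})z_*+K^{-3}\Sigma$. Every set $B$ formed by the algorithm contains this simplex, by Assumption 1. Its image under $\Pi$ has measure at least $K^{-3|X_0|}$, and $\Psi_B\le K\log|X|$ there. Thus $Z_B\ge Z_{\min}$. ∎

*Proof of Theorem 4.* Every retained set $A$ has size in $[Z_{\min},1]$. A run therefore makes $O(K\log K)$ cuts and $O(K\log K)$ queries. We first bound the error of a run that does not fail.

**One averaging step.** Consider step $t$, with query $\nu$ and center $\bar z=\bar z_A$. Put $p_t=z_t(F_t)$. For a 2-smooth $f$, let $\psi(x)=f(x)-\mathbb Ef(V_x)$. Both $V_x$ and $\kappa_x$ have mean $x$, so Taylor expansion gives
$$|\psi(x)|\le dh^2,\qquad|\langle f,\kappa_x\rangle-f(x)|\le dh^2.\tag{13}$$
Integrating $\nabla f$ along the segment from $x$ to $V_x$ and using Cauchy–Schwarz gives
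$$\psi(x)^2\le dh^2\int\|\nabla f\|^2d\kappa_x.\tag{14}$$

Since $\Pi z_t=\Pi\bar z$, we have $\langle f,z_t-\bar z\rangle=\langle\psi,z_t-\bar z\rangle$. Let $\xi_t=\sqrt{z_t}-\sqrt{\bar z}$. Then $z_t-\bar z=2\xi_t\sqrt{z_t}-\xi_t^2$ and $\|\xi_t\|^2\le5/K$. As $t(\mu_t-\nu)=\tilde z_t-\bar z$, (13) yields
$$t\langle f,\mu_t-\nu\rangle\le2\sqrt{5/K}\,\|\psi\|_{L^2(z_t)}+dh^2(p_t+5/K).\tag{15}$$
Also, by Assumption 1, the inclusion $z_t\in B$, and (13) applied to $\phi_\nu$,
$$tJ_\nu(\mu_t)=(t-1)J_\nu(\mu_{t-1})+J_\nu(\tilde z_t)\le(t-1)J(\mu_{t-1})+\ell+dh^2p_t.\tag{16}$$

**The exponent $\beta_1$.** Take $R=0$, so that $p_t=0$. By (13) and (15), Lemma 2 applies with $\lambda=0$ and $\eta=10dh^2/(t\sqrt K)$. Combining this with (16) and summing over $t$ gives
$$J(\mu_K)-\ell\le\frac{10dh^2}{\sqrt K}\lesssim K^{-\beta_1}.\tag{17}$$

**The exponent $\beta_2$.** Take $R=K^{1+2/d-\beta_2}$. This is at least $1$, because
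$$1+\frac2d-\beta_2=\frac{2(1-\alpha)(1+1/d)}{3+\alpha}.$$
With $\omega$ taken before its update at step $t$, we have the inequalities of measures
$$t\nu\ge(t-1)\mu_{t-1}\ge\sum_x\omega(x)\kappa_x\ge R\sum_{x\notin F_t}z_t(x)\kappa_x.$$
Using (13) on $F_t$ and (14) outside $F_t$,
$$\|\psi\|_{L^2(z_t)}\le dh^2\sqrt{p_t}+h\sqrt{dt/R}\,\|\nabla f\|_{L^2(\nu)}.$$
Insert this into (15) and use $2\sqrt{5p_t/K}\le p_t+5/K$. Lemma 2 then applies with
$$\lambda_t=h\sqrt{\frac{20d}{KRt}}\le1,\qquad\eta_t=\frac{dh^2}t\Big(2p_t+\frac{10}K\Big).$$
Together with (16), it gives
$$t(J(\mu_t)-\ell)\le(t-1)(J(\mu_{t-1})-\ell)+2t\lambda_t^{1+\alpha}+dh^2(3p_t+10/K).$$
The sequence $t\lambda_t^{1+\alpha}$ is nondecreasing. Summing over $t$,
$$J(\mu_K)-\ell\le2K\lambda_K^{1+\alpha}+\frac{dh^2}K\Big(3\sum_tp_t+10\Big).\tag{18}$$

It remains to bound $\sum_tp_t$, which is the total mass of the final $\omega$. Just after the last step $t$ with $x\in F_t$, we have $\omega(x)<(R+1)z_t(x)$. Moreover $z_t\le2\bar z+2\xi_t^2$ and $\sum_t\|\xi_t\|^2\le5$. Let $A_0\supseteq\dots\supseteq A_M$ be the sets retained during the run. Since $M\lesssim K\log K$ and $\log(Z_{A_0}/Z_{A_M})\lesssim K\log K$, Proposition 1(ii) gives
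$$\sum_tp_t\le(R+1)\Big(2\sum_x\max_j\bar z_{A_j}(x)+10\Big)\lesssim R\log^3K.$$

As $h\le K^{-1/d}$, the second term of (18) is $O(K^{-\beta_2}\log^3K)$. The first term is at most a constant times $K$ raised to the power
$$1-(1+\alpha)\Big(\frac32+\frac2d-\frac{\beta_2}2\Big)=-\frac{3+\alpha}2\beta_2+\frac{1+\alpha}2\beta_2=-\beta_2.$$
Choose $R$ according to which exponent in (2) is larger. By (17) and (18), every run that does not fail returns $J(\mu_K)\le\ell+E$, where $E\lesssim K^{-\beta}\log^3K$ does not depend on $\ell$.

**Bisection.** Start with $\ell_+=J(\delta_0)$ and $\ell_-=\ell_+-2d$, and store $\delta_0$. Run Algorithm 1 at the midpoint of $[\ell_-,\ell_+]$. If it fails, move $\ell_-$ to the midpoint. Otherwise move $\ell_+$ there and store the output.

By Lemma 3, we always have $\ell_-\le J_*+4dK^{-3}$. The stored measure always has value at most $\ell_++E$. After $\lceil3\log_2K\rceil$ rounds, its error is at most $E+6dK^{-3}$. This is $O(K^{-\beta}\log^3K)$, because $\beta\le3$.

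The total number of queries is $O(K\log^2K)$. Taking $K$ to be a small constant multiple of $k/\log^2k$ proves the theorem for large $k$. For bounded $k$, output $\delta_0$ and use Lemma 3. ∎
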